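\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Argmin}{Arg\, min}
\DeclareMathOperator*{\Argmax}{Arg\, max}
\DeclareMathOperator*{\Limsup}{Lim\, sup}

\title{Sets that are outer limits of subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which compact subsets of the plane are limiting subdifferentials of Lipschitz functions at a point. In higher dimensions we reduce this question to a two-point condition, and we solve it explicitly for lower semicontinuous functions. We also describe all outer limiting subdifferentials of Lipschitz functions with a given directional derivative. This shows exactly how far from an equality the inclusion of Eberhard, Roshchina and Sang for min-max type functions can be.
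\end{abstract}

\section{Introduction}

Much of the interest in outer limits of subdifferentials comes from error bounds. Let $f$ be a lower semicontinuous function on $\R^n$ that is finite at $\bar x$, and denote its Fr\'echet subdifferential by $\partial f$. The \emph{limiting} (Mordukhovich, or approximate) subdifferential and the \emph{outer limiting} subdifferential are the sets
\[
\partial_L f(\bar x)=\Limsup_{\substack{x\to\bar x\\ f(x)\to f(\bar x)}}\partial f(x),
\qquad
\partial^> f(\bar x)=\Limsup_{\substack{x\to\bar x\\ f(x)\downarrow f(\bar x)}}\partial f(x),
\]
where the second limit uses only points with $f(x)>f(\bar x)$. The error bound modulus is the supremum of the constants $L$ such that
\[
L\dist\bigl(x,\{f\le f(\bar x)\}\bigr)\le\max\{0,f(x)-f(\bar x)\}
\]
for all $x$ near $\bar x$. It is at least $\dist(0,\partial^>f(\bar x))$ (see \cite{Fabian,IoffeOutrata}), and the two numbers agree for lower $C^1$ functions \cite{LMY}. One would therefore like to know what the first order data of $f$ say about $\partial^>f(\bar x)$.

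This was studied in \cite{CHLP} for maxima of smooth functions (see also the recent work \cite{Camacho} on the convex case) and in \cite{LMY} for regular functions. Eberhard, Roshchina and Sang \cite{ERS} considered min-max type functions, whose Hadamard directional derivative is a finite minimum $h=\min_i\sigma_{C_i}$ of support functions of compact convex sets. They proved that
\begin{equation}\label{eq:ERS}
\cl\bigcup_{\substack{\|p\|=1\\ h(p)>0}}\ \bigcap_{i:\,\sigma_{C_i}(p)=h(p)}\Argmax_{v\in C_i}\ip vp
=\partial^>h(0)\subseteq\partial^>f(\bar x).
\end{equation}
The inclusion is an equality for piecewise affine functions, but is strict in simple nonlinear examples, and it was left open what the right-hand side can be.

Behind this lies an older question: which sets are subdifferentials at all? The Clarke subdifferentials of Lipschitz functions are just the nonempty compact convex sets. Henrion \cite{Henrion} showed that every compact subset of a Euclidean space is \emph{homeomorphic} to the limiting subdifferential of a Lipschitz function. Functions with nonconvex limiting subdifferentials on large sets, and with prescribed generalised subdifferentials, were constructed in \cite{BBW,BMW}. For everywhere differentiable Lipschitz functions the limiting subdifferential is connected, by a theorem of Mal\'y \cite{Maly}, and every connected compact set with nonempty interior occurs \cite{DDT}. For general Lipschitz functions we are not aware of a necessary and sufficient condition in any dimension above one.

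In this paper we address both questions with one tool. Call a closed convex set a \emph{fence} for $K$ if its boundary misses $K$, and say that a point is \emph{tied} to a set $A$ if it lies in every fence that contains $A$. We prove that a nonempty compact set $K\subset\R^2$ is the limiting subdifferential of a Lipschitz function if and only if, for every $v\in K$, some line cuts $K$ into two closed parts such that all of $K$ is tied to the first and $v$ is tied to the second (Theorem~\ref{thm:plane}). In higher dimensions the analogous condition is sufficient, but already in $\R^3$ it is not necessary (Example~\ref{eg:space}). There we give an exact criterion which is less explicit, as it involves an auxiliary function (Theorem~\ref{thm:lip}). Two further results are explicit in every dimension $n\ge2$. Theorem~\ref{thm:lsc} lists all pairs $(\partial f(\bar x),\partial_Lf(\bar x))$ for lower semicontinuous $f$, and Theorem~\ref{thm:outer} lists all possible right-hand sides of \eqref{eq:ERS} for Lipschitz $f$ with a given derivative $h$.

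Throughout, $n\ge2$. The closed unit ball and the unit sphere are $\Ball$ and $\Sph$, the open ball with centre $x$ and radius $r$ is $B(x,r)$, and $\sigma_D(x)=\sup_{v\in D}\ip vx$. We take $\bar x=0$, and assume that $f(0)=0$ whenever this is convenient.

\section{Preliminaries}

Recall that $v$ is a (Fr\'echet) subgradient of $f$ at $x$, written $v\in\partial f(x)$, if $f(x)$ is finite and $f(x+s)\ge f(x)+\ip vs+o(\|s\|)$. The elements of $-\partial(-f)(x)$ are called supergradients. A continuous positively homogeneous function $h$ is the Hadamard directional derivative $f'(0;\cdot)$ if and only if $f(s)=f(0)+h(s)+o(\|s\|)$.

We use two immediate consequences of the definitions without further mention. A subgradient of a pointwise minimum is a subgradient of each function that attains the minimum at that point. Also, if $x_k\to x$, $f(x_k)\to f(x)$ and $\partial_Lf(x_k)\ni v_k\to v$, then $v\in\partial_Lf(x)$. The next facts are standard (see \cite[Theorems~9.13 and 9.61, Exercise~10.10]{RW} and \cite[Theorems~2.3.7 and 2.5.1]{Clarke}).

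\begin{proposition}\label{prop:standard}
Let $f$ be locally Lipschitz on an open convex set.
\begin{itemize}
\item[(i)] The map $\partial_Lf$ is upper semicontinuous and has nonempty compact values.
\item[(ii)] The set $\co\partial_Lf(x)$ is the convex hull of all limits of gradients $\nabla f(x_k)$ with $x_k\to x$. It contains every supergradient of $f$ at $x$.
\item[(iii)] If $x\ne y$, then $f(x)-f(y)=\ip v{x-y}$ for some $z$ in the open segment $(x,y)$ and some $v\in\co\partial_Lf(z)$.
\item[(iv)] If $g$ is lower semicontinuous and $f+g$ has a finite local minimum at $x$, then $0\in\partial_Lf(x)+\partial_Lg(x)$.
\end{itemize}
\end{proposition}

The following stability property is familiar from the theory of viscosity solutions \cite{CEL}. Its proof is short, so we include it.

\begin{proposition}\label{prop:stable}
Let continuous functions $f_k$ converge to $f$ uniformly near $x$, and let $v\in\partial_Lf(x)$. Then there are $x_k\to x$ and $v_k\to v$ with $v_k\in\partial f_k(x_k)$ for all large $k$.
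\end{proposition}
\begin{proof}
The pairs $(x,v)$ for which such sequences exist form a closed set, so we may assume that $v\in\partial f(x)$. There is a $C^1$ function $\varphi$ with $\nabla\varphi(x)=v$ such that $f-\varphi$ has a strict local minimum at $x$ \cite[Proposition~8.5]{RW}. Minimisers $x_k$ of $f_k-\varphi$ on a small closed ball centred at $x$ converge to $x$, and we take $v_k=\nabla\varphi(x_k)$.
\end{proof}

\begin{proposition}\label{prop:touch}
Let $D$ be a nonempty closed convex set and let $f$ be lower semicontinuous. Assume that $D$ is bounded or that $f$ is locally Lipschitz.
\begin{itemize}
\item[(i)] If $f+\sigma_D(x-\cdot)$ has a finite local minimum at $y\ne x$, then $\partial_Lf(y)$ meets $\bd D$.
\item[(ii)] If $f(x)\le f(z)+\sigma_D(x-z)$ for all $x$ near $z$, then $\partial f(z)\subseteq D$.
\end{itemize}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:standard}(iv), $\partial_Lf(y)$ meets $\partial\sigma_D(x-y)=\Argmax_{v\in D}\ip v{x-y}$, which lies in $\bd D$. In (ii), every $v\in\partial f(z)$ satisfies $\ip v\cdot\le\sigma_D$.
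\end{proof}

\begin{proposition}\label{prop:monotone}
Let $f$ be locally Lipschitz, $f(x)>0$ and $c\ge0$. Suppose that $\ip vd\ge c$ whenever $v\in\partial_Lf(y)$, $y\in[x,x+d]$ and $f(y)>0$. Then $f(x+d)\ge f(x)+c$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:standard}(iii), $f$ cannot have a first zero on the segment. Hence $f$ is positive there, and the same statement applies to the whole segment.
\end{proof}

As in the introduction, a \emph{fence} for a set $K\subseteq\R^n$ is a closed convex set $D$, possibly empty, with $K\cap\bd D=\emptyset$. The points of $K$ tied to $A$ form the set
\[
[A]_K=\{v\in K\mid v\in D\text{ for every fence $D$ for $K$ with }A\subseteq D\}.
\]
A fence contains every connected subset of $K$ that it meets. If $K\subseteq U$, then $[A]_K\subseteq[A]_U$. If $K$ is compact, then so is $K\setminus D$, and it suffices to use compact fences, since $D$ can be intersected with a large ball. A different combination of connectedness and convex hulls was used by Korobkov \cite{Korobkov} to study the ranges of derivatives of vector-valued maps.

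\section{Limiting subdifferential for lower semicontinuous functions}

Our constructions rest on the following lemma, which inserts tied subgradients into a function by an arbitrarily small change. Let $g$ be Lipschitz near $q$. An \emph{$(r,Q)$-modification} of $g$ at $q$ is a function that equals $g$ outside $B(q,r)$, and on $B(q,2r)$ is Lipschitz and has all its subgradients in $Q$. The proof combines the stacking of small bumps, as in \cite{BFKL}, with minima of translates, a device close in spirit to \cite{BarronJensen}.

\begin{lemma}\label{lem:insert}
Let $g$ be Lipschitz near $q$, and let $U\supseteq\partial_Lg(q)$ be open. Let $w:\R^n\to\R$ be a Lipschitz function whose subgradients lie in a compact set $W\subseteq[\partial_Lg(q)]_U$. Then there is a compact $Q\subset U$ such that for every small $r>0$ some $(r,Q)$-modification of $g$ at $q$ has the form
\[
x\mapsto c+\lambda w\bigl((x-q)/\lambda\bigr)\quad\text{on }B(q,\lambda),
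\]
where $c\in\R$ and $0<\lambda<r$.
\end{lemma}
\begin{proof}
Let $R$ be the set of all $v\in U$ for which there is a compact $Q\subset U$ such that, for every small $r$, some $(r,Q)$-modification has gradient $v$ at a point of $B(q,r)$.

\emph{Step 1.} Multiplying $\ip a{\cdot-x}$ by a radial cut-off, we obtain a $C^1$ bump with arbitrarily small support whose gradient equals $a$ at $x$ and has norm at most $3\|a\|$ everywhere. Adding such bumps shows that $R$ is open. The function $g$ is itself a modification, with $Q$ a small neighbourhood of $\partial_Lg(q)$, so the same argument shows that $R$ contains all limits of gradients of $g$ at $q$. Hence $\partial_Lg(q)\subseteq\co R$.

\emph{Step 2.} We prove the conclusion of the lemma under the assumption that $W\subset U\cap\co R$. Since $R$ is open, there are $a_1,\dots,a_m\in R$ and $\kappa>0$ with
\begin{equation}\label{eq:kappa}
W+2\kappa\Ball\subseteq\co\{a_1,\dots,a_m\}.
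\end{equation}
Let $Q_0\subset U$ be a compact set that contains $W$, a neighbourhood of $\partial_Lg(q)$, and the compact sets associated with the $a_j$. Choose $\eps>0$ and $L$ such that $Q=Q_0+\eps\Ball\subset U\cap L\Ball$. Let $r$ be so small that on $B(q,3r)$ the function $g$ is Lipschitz with subgradients in $Q_0$.

For a small $\rho\in(0,r)$ take $(\rho,Q_0)$-modifications $u_j$ and points $x_j\in B(q,\rho)$ with $\nabla u_j(x_j)=a_j$. On $B(q,3r)$ the functions $u_j$ and $g$ are $L$-Lipschitz and $|u_j-g|\le2L\rho$. For $x\in B(q,2r)$ put
\[
g_j(x)=u_j(x+x_j-q)-u_j(x_j)+g(q)-\rho+\frac{\eps}{4r}\|x-q\|^2 .
\]
The subgradients of $g_j$ lie in $Q$, and
\[
g_j(x)\ge g(x)-(6L+1)\rho+\frac{\eps}{4r}\|x-q\|^2 .
\]
Fix $\rho$ so small that $g_j(x)>g(x)$ when $\|x-q\|\ge r/2$. Then $u=\min\{g,g_1,\dots,g_m\}$, extended by $g$, is an $(r,Q)$-modification. As $g_j(q)=g(q)-\rho$ for all $j$, we have
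\[
u(x)=u(q)+\min_j\ip{a_j}{x-q}+o(\|x-q\|).
\]
By \eqref{eq:kappa} there is an $s\in(0,r)$ such that
\[
u(x)\le u(q)+\min_{v\in W}\ip v{x-q}-\kappa s\quad\text{when }\|x-q\|=s .
\]
We may assume that $w(0)=0$, so that $w(y)\ge\min_{v\in W}\ip vy$ for all $y$. Put $\lambda=\kappa s/(4L)<s$ and
\[
\ell(x)=u(q)-\kappa s/2+\lambda w\bigl((x-q)/\lambda\bigr).
\]
Then $\ell>u$ on the boundary of $B(q,s)$, while $\ell<u$ on $B(q,\lambda)$ because both functions are $L$-Lipschitz. Replacing $u$ by $\min\{u,\ell\}$ on $B(q,s)$ gives the required modification.

\emph{Step 3.} Applied to linear functions $w$, Step~2 shows that $U\cap\co R=R$, and that each $a\in R$ can be attained as the gradient on a whole ball. Let $v\in U\cap\cl R$, and choose $a\in R$ with $a+3\|v-a\|\Ball\subset U$. Adding a bump inside a ball on which the gradient is $a$ shows that $v\in R$.

Now let $D=\cl\co R$. Each point of $U\cap D$ is a limit of points of $U\cap\co R=R$, so $U\cap D=R\subseteq\inte D$. Thus $D$ is a fence for $U$ containing $\partial_Lg(q)$. It follows that $[\partial_Lg(q)]_U\subseteq R$, and Step~2 applies to the given set $W$.
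\end{proof}

Changes made at a sequence of points can be combined without affecting the first order behaviour at the origin.

\begin{lemma}\label{lem:glue}
Let $g:\R^n\to\R$, and let $q_k\to0$ be distinct nonzero points. Suppose that for each $k$ and every small $r$ we are given a function $u_{k,r}$ that equals $g$ outside $B(q_k,r)$ and is such that $u_{k,r}-g$ is $L_k$-Lipschitz. Then there are radii $r_k\le\|q_k\|/4$ such that the balls $B(q_k,2r_k)$ are disjoint and $f=g+\sum_k(u_{k,r_k}-g)$ satisfies $f(x)=g(x)+o(\|x\|)$. The function $f-g$ is continuous, and it is Lipschitz if $\sup_kL_k<\infty$.
\end{lemma}
\begin{proof}
Each $q_k$ is isolated from the others, so the balls can be made disjoint with $r_k\le\|q_k\|/(4+kL_k)$. On $B(q_k,r_k)$ we then have $|f(x)-g(x)|\le L_kr_k\le2\|x\|/k$. The remaining claims follow because the summands have disjoint supports.
\end{proof}

The set $\partial f(0)$ is always closed and convex, and $\partial_Lf(0)$ is a closed set containing it. There is exactly one further restriction.

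\begin{theorem}\label{thm:lsc}
Let $C\subseteq K\subseteq\R^n$, where $C$ is closed and convex (possibly empty) and $K$ is closed. There is a lower semicontinuous $f:\R^n\to\R\cup\{+\infty\}$, finite at $0$, with
\[
\partial f(0)=C,\qquad\partial_Lf(0)=K
\]
if and only if every compact fence for $K$ that meets $C$ contains $K$.
\end{theorem}
\begin{proof}
Let $f$ be such a function, $D$ a compact fence and $a\in C\cap D$. Then $a\in\inte D$, so $a+2\delta\Ball\subseteq D\subseteq M\Ball$ for some $\delta,M>0$. Choose $r>0$ such that $f(y)\ge\ip ay-\delta\|y\|$ on $r\Ball$, and such that $\partial_Lf(y)$ misses the compact set $\bd D$ whenever $\|y\|\le r$ and $|f(y)|\le r$. Given $x$, let $y$ minimise $f+\sigma_D(x-\cdot)$ on $r\Ball$. Comparison with the value at $0$ gives
\[
\delta\|y\|-M\|x\|\le f(y)+\sigma_D(x-y)\le M\|x\| .
\]
Hence $y\to0$ and $f(y)\to0$ as $x\to0$, and Proposition~\ref{prop:touch}(i) shows that $y=x$ for all small $x$. Thus $f(x)\le f(z)+\sigma_D(x-z)$ for all $x,z$ near $0$, and $K\subseteq D$ by Proposition~\ref{prop:touch}(ii).

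For the converse, put
\[
g(x)=\begin{cases}
\sigma_C(x),& C\text{ nonempty and bounded},\\
\min\{\sigma_C(x),\sqrt{\|x\|}\},& C\text{ unbounded},\\
-\sqrt{\|x\|},& C\text{ empty}.
\end{cases}
\]
This function is finite and lower semicontinuous, it is continuous at $0$, and $\partial g(0)=\partial_Lg(0)=C$. We may assume that $K\ne\emptyset$. In the first case let $q_k\to0$ be any distinct nonzero points. In the other two cases choose them so that $g$ is smooth near $q_k$ and $\|\nabla g(q_k)\|>k$; in the second case this is possible because $\sigma_C=+\infty$ on an open half-space. Let $U_k=K+B(0,1/k)$ if $C\ne\emptyset$ and $K$ is bounded. Otherwise let $U_k$ be the union of this set with $\{v\mid\|v\|>k\}$.

We claim that every fence $D$ for $U_k$ containing $\partial_Lg(q_k)$ contains $K$. If $C\ne\emptyset$ and $K$ is bounded, this follows from the hypothesis applied to the intersection of $D$ with a large ball. Otherwise $D$ meets $\{v\mid\|v\|>k\}$, either by the choice of $q_k$ or because the hypothesis forces $D$ to be unbounded. This set is connected, so $D$ contains it, and $D=\R^n$.

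Thus $K\subseteq[\partial_Lg(q_k)]_{U_k}$. Take a sequence $v_k\in K$ whose set of cluster points is $K$. Apply Lemma~\ref{lem:insert} at $q_k$ with $U=U_k$ and $w=\ip{v_k}\cdot$, and combine the modifications by Lemma~\ref{lem:glue}. The resulting $f$ is lower semicontinuous, it is continuous at $0$, and $\partial f(0)=C$. Its subgradients on $B(q_k,2r_k)$ lie in $U_k$ and include $v_k$, and elsewhere they are those of $g$. Since $\Limsup_kU_k=K$, we get $\partial_Lf(0)=K$.
\end{proof}

\begin{example}
Let $K=\Sph\cup\{0\}$. A function with $\partial_Lf(0)=K$ can have any point of $\Sph$ as its Fr\'echet subgradient at the origin. It cannot have the subgradient $0$, because $\frac12\Ball$ is a fence.
\end{example}

\section{Exact descriptions for Lipschitz functions}

For a pointwise minimum the set $\partial f(0)$ is often empty, and then Theorem~\ref{thm:lsc} places no restriction on $K$. For Lipschitz functions there are restrictions, and we find them by rescaling. We first identify the subgradients that can be lost in a uniform limit.

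\begin{lemma}\label{lem:limit}
Let $K$ be compact, and let $V$ be an open neighbourhood of $q$. Let Lipschitz functions $f_k$ converge uniformly on $V$ to a Lipschitz function $u$, and suppose that the subgradients of $f_k$ on $V$ lie in $K+\eps_k\Ball$, where $\eps_k\to0$. If $x_k\to q$ and $\partial_Lf_k(x_k)\ni v_k\to v$, then $v\in[\partial_Lu(q)]_K$.
\end{lemma}
\begin{proof}
Clearly $v\in K$. Let $D\supseteq\partial_Lu(q)$ be a compact fence. By Proposition~\ref{prop:stable} we have $\partial_Lu(q)\subseteq K$, so this set lies in $\inte D$. Choose $r,\delta>0$ such that $q+2r\Ball\subset V$ and $\partial_Lu(y)+\delta\Ball\subseteq D$ on this ball. By Proposition~\ref{prop:standard}(iii),
\[
u(y)+\sigma_D(x-y)\ge u(x)+\delta\|x-y\|\qquad\forall\,x,y\in q+2r\Ball .
\]
For large $k$ we have $|f_k-u|<\delta r/2$, and $K+\eps_k\Ball$ misses $\bd D$. If $x\in B(q,r)$, the function $f_k+\sigma_D(x-\cdot)$ is then larger on the boundary of $q+2r\Ball$ than at $x$. By Proposition~\ref{prop:touch}(i) its minimum on this ball is attained at $x$. By Proposition~\ref{prop:touch}(ii) all subgradients of $f_k$ on $B(q,r)$ lie in $D$, so $v\in D$.
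\end{proof}

\begin{theorem}\label{thm:lip}
A nonempty compact set $K\subset\R^n$ equals $\partial_Lf(0)$ for some locally Lipschitz $f$ if and only if for every $v\in K$ there are a Lipschitz function $u:\R^n\to\R$, with all its subgradients in $K$, and a point $p\ne0$ such that
\begin{equation}\label{eq:twopoint}
[\partial_Lu(0)]_K=K,\qquad v\in[\partial_Lu(p)]_K .
\end{equation}
\end{theorem}
\begin{proof}
Let $K=\partial_Lf(0)$ and $v\in K$. If $v\in\partial f(0)$, then $u=\ip v\cdot$ satisfies \eqref{eq:twopoint} by Theorem~\ref{thm:lsc}. Otherwise $v$ is a limit of $v_k\in\partial f(t_kp_k)$ with $t_k\downarrow0$ and $\Sph\ni p_k\to p$. Along a subsequence the functions $f_k(x)=f(t_kx)/t_k$ converge locally uniformly to a Lipschitz function $u$. On each bounded set their subgradients lie in $K+\eps_k\Ball$ with $\eps_k\to0$, so those of $u$ lie in $K$ by Proposition~\ref{prop:stable}. Since $\partial_Lf_k(0)=K$ and $v_k\in\partial f_k(p_k)$, Lemma~\ref{lem:limit} applied at $0$ and at $p$ gives \eqref{eq:twopoint}.

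Conversely, take a sequence $v_k\in K$ whose set of cluster points is $K$. Let $u_k$ and $p_k$ satisfy \eqref{eq:twopoint} for $v_k$; after rescaling, $\|p_k\|=1/2$. Put $U_k=K+B(0,1/k)$. Starting from $f_0=u_1$, we construct Lipschitz functions $f_k$ with
\begin{equation}\label{eq:induction}
\partial_Lf_k(0)\subseteq K,\qquad[\partial_Lf_k(0)]_K=K .
\end{equation}
Given $f_{k-1}$, we have $K\subseteq[\partial_Lf_{k-1}(0)]_{U_k}$. By Lemma~\ref{lem:insert} with $w=u_k$, we can modify $f_{k-1}$ in an arbitrarily small ball $B(0,r_k)$ so that it becomes $c_k+\lambda_ku_k(\cdot/\lambda_k)$ on $B(0,\lambda_k)$. The new function has limiting subdifferential $\partial_Lu_k(p_k)$ at $q_k=\lambda_kp_k$. A second application of Lemma~\ref{lem:insert}, at $q_k$ and with a radius less than $\lambda_k/4$, makes it affine with gradient $v_k$ near $q_k$. Call the result $f_k$. It satisfies \eqref{eq:induction}, and its subgradients on $B(0,2r_k)$ lie in $U_k$. At the next step we take $r_{k+1}<\lambda_k/8$.

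All subgradients of all $f_k$ lie in $U_1$, so these functions have a common Lipschitz constant. Since $r_k\to0$, they converge uniformly to a Lipschitz function $f$. We have $\nabla f(q_k)=v_k$, hence $K\subseteq\partial_Lf(0)$. For $l\ge k$ the subgradients of $f_l$ on $B(0,2r_k)$ lie in $U_k$. Proposition~\ref{prop:stable} therefore gives $\partial_Lf(0)\subseteq\cl U_k$ for every $k$.
\end{proof}

Concave functions $u$ turn \eqref{eq:twopoint} into a condition on $K$ alone. For $e\in\Sph$ and $t\in\R$ let
\[
K^+(e,t)=\{a\in K\mid\ip ae\ge t\},\qquad K^-(e,t)=\{a\in K\mid\ip ae\le t\},
\]
and consider the property
\begin{equation}\label{eq:H}
\forall\,v\in K\quad\exists\,e\in\Sph,\ t\in\R:\qquad[K^+(e,t)]_K=K,\quad v\in[K^-(e,t)]_K .
\end{equation}

\begin{corollary}\label{cor:sufficient}
Every nonempty compact $K\subset\R^n$ that satisfies \eqref{eq:H} is the limiting subdifferential of a Lipschitz function on $\R^n$. This is the case whenever the boundary of some closed convex set meets every connected component of $K$, and in particular when $K$ lies in a hyperplane or has at most $n+1$ components.
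\end{corollary}
\begin{proof}
Given $v$, take $e$ and $t$ from \eqref{eq:H}. Both sets $K^\pm(e,t)$ are nonempty, since $[\emptyset]_K=\emptyset$. The subgradients of
\[
u(x)=\min_{a\in K}\bigl(\ip ax+\max\{0,t-\ip ae\}\bigr)
\]
lie in $K$. The minimum is attained on $K^+(e,t)$ for $x=0$ and on $K^-(e,t)$ for $x=e$. By Proposition~\ref{prop:standard}(ii) these sets lie in $\co\partial_Lu(0)$ and $\co\partial_Lu(e)$ respectively, so \eqref{eq:twopoint} holds with $p=e$.

For the second claim, use a hyperplane that supports the convex set at a point of the component of $v$. Finally, any $n+1$ points lie in a hyperplane or are the vertices of a simplex.
\end{proof}

In particular, the homeomorphism in Henrion's theorem can be replaced by an isometry, using one additional variable. The bound $n+1$ is sharp: by the next result, the vertices of a simplex together with an interior point do not form the limiting subdifferential of a Lipschitz function.

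\begin{corollary}\label{cor:thin}
Let $K\subset\R^n$ be a nonempty compact set whose orthogonal projections onto lines contain no intervals (for instance, a countable one). Then $K$ is the limiting subdifferential of a Lipschitz function if and only if $K\subseteq\bd\co K$.
\end{corollary}
\begin{proof}
Sufficiency follows from Corollary~\ref{cor:sufficient}. For necessity let $v$, $u$ and $p$ be as in Theorem~\ref{thm:lip}. If $u(x)-u(x-d)<c<u(x+d)-u(x)$, then $s\mapsto u(x+sd)-cs$ has a local minimum in $(-1,1)$. Proposition~\ref{prop:standard}(iv), applied with the indicator function of the line, gives $a\in K$ with $\ip ad=c$. Such numbers $c$ cannot fill an interval, so $u$ is concave. Hence there is a $t$ with $\ip\cdot p\ge t$ on $\partial_Lu(0)$ and $\ip\cdot p\le t$ on $\partial_Lu(p)$. For a dense set of values of $c$, both half-spaces bounded by $\{\ip\cdot p=c\}$ are fences. So \eqref{eq:twopoint} gives $\ip\cdot p\ge t$ on $K$ and $\ip vp\le t$, and $v\in\bd\co K$.
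\end{proof}

We now show that in the plane \eqref{eq:H} is the complete answer. The idea is to follow paths of descent along which the subgradients stay outside a given fence. If \eqref{eq:H} failed, two paths carrying incompatible subgradients would have to cross.

\begin{theorem}\label{thm:plane}
A nonempty compact set $K\subset\R^2$ equals $\partial_Lf(0)$ for some locally Lipschitz $f:\R^2\to\R$ if and only if it satisfies \eqref{eq:H}.
\end{theorem}
\begin{proof}
Sufficiency is Corollary~\ref{cor:sufficient}. Assume that $K=\partial_Lf(0)$ and that \eqref{eq:H} fails for some $v\in K$.

\emph{Step 1: a cycle of fences.} For $e\in\Sph$ and $a\in K$ let
\[
t(e)=\inf_D\max_{b\in K\setminus D}\ip be,\qquad\phi(a,e)=\ip ae-t(e),
\]
where $D$ runs over the fences that do not contain $K$. The function $\phi$ is Lipschitz in $e$, uniformly in $a$. The set $K^+(e,t(e))$ meets each such $K\setminus D$, so all of $K$ is tied to it. Therefore some fence $A$ contains $K^-(e,t(e))$ but not $v$. It follows that the function
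\[
e\mapsto\sup_A\min_{a\in K\setminus A}\phi(a,e),
\]
where $A$ runs over the fences that do not contain $v$, is positive on $\Sph$. Being Lipschitz, it exceeds $2\eps$ for some $\eps>0$.

Let $e_1,\dots,e_m$ be equally spaced points of $\Sph$ in cyclic order, with indices taken modulo $m$. Choose $m\ge3$ so large that each $\phi(a,\cdot)$ varies by at most $\eps$ on the arc from $e_i$ to $e_{i+1}$. Put $K_i=\{a\in K\mid\phi(a,e_i)\le\eps\}$. There are compact fences $D_i$ and $A_i$ such that
\[
\emptyset\ne K\setminus D_i\subseteq K_i,\qquad\{a\in K\mid\phi(a,e_i)\le2\eps\}\subseteq A_i,\qquad v\notin A_i .
\]
Write $F(z)=\Argmin_{a\in K}\ip az$. Since $\phi(\cdot,e)\le0$ on $F(e)$, we have
\begin{equation}\label{eq:cycle}
K_i\cup K_{i+1}\subseteq A_i,\qquad F(e)\subseteq A_i\ \text{ for $e$ on the arc from $e_i$ to $e_{i+1}$}.
\end{equation}
In particular $v\notin K_i$, so $v\in D_i$, and all these fences are nonempty. Choose $\delta>0$ such that $K+2\delta\Ball$ misses their boundaries, and let $K_\delta=K+\delta\Ball$. If $D$ is one of them and $a\in K$, then $a+\delta\Ball$ either lies in $D$ or is at distance greater than $\delta$ from $D$. Consequently
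\begin{equation}\label{eq:cover}
K_\delta\setminus D_i\subseteq A_i,\qquad K_\delta\setminus D_{i+1}\subseteq A_i .
\end{equation}

\emph{Step 2: a semiconcave function.} Take $u$ and $p$ from Theorem~\ref{thm:lip}, rescaled so that $\|p\|=1$. By \eqref{eq:twopoint}, $\partial_Lu(0)\not\subseteq D_i$ and $\partial_Lu(p)\not\subseteq A_i$ for all $i$. The Moreau envelopes
\[
u_\lambda(x)=\min_z\Bigl(u(x+z)+\frac{\|z\|^2}{2\lambda}\Bigr)
\]
are Lipschitz, have all their subgradients in $K$, and converge uniformly to $u$ as $\lambda\downarrow0$. By Proposition~\ref{prop:stable} there are points $y_i\to0$ and $x_i\to p$, depending on $\lambda$, at which $u_\lambda$ has subgradients $b_i\in K\setminus D_i$ and $c_i\in K\setminus A_i$ respectively. Let $g$ be the minimum of the $2m$ functions
\begin{align*}
x&\mapsto u_\lambda(x+y_i)-u_\lambda(y_i)+u(0)+\delta\ip px,\\
x&\mapsto u_\lambda(x+x_i-p)-u_\lambda(x_i)+u(p)+\delta\ip p{p-x}.
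\end{align*}
At $0$ the functions of the first group equal $u(0)$, while those of the second tend to $u(0)+\delta$ as $\lambda\downarrow0$. At $p$ the roles are reversed. Fix $\lambda$ so small that the first group attains the minimum at $0$ and the second at $p$.

We have $\partial_Lg(x)\subseteq K_\delta$ for all $x$. Both $u_\lambda$ and $g$ become concave after subtracting $\|\cdot\|^2/(2\lambda)$. Hence $u_\lambda$ is differentiable wherever it has a subgradient, and $G(x)=\co\partial_Lg(x)$ consists of those $b$ for which
\begin{equation}\label{eq:super}
g(z)\le g(x)+\ip b{z-x}+\frac{\|z-x\|^2}{2\lambda}\qquad\forall\,z\in\R^2
\end{equation}
(see \cite[Section~3.3]{CS}). In particular,
\begin{equation}\label{eq:start}
b_i+\delta p\in G(0)\cap(K_\delta\setminus D_i),\qquad c_i-\delta p\in G(p)\cap(K_\delta\setminus A_i).
\end{equation}

\emph{Step 3: paths of descent.} Let $D$ be one of our fences, and suppose that $b\in G(y)\cap(K_\delta\setminus D)$. There is a $\nu\in\Sph$ with $\ip b\nu>\sigma_D(\nu)+\delta$. For $0<s\le\lambda\delta/2$ and $b'\in G(y-s\nu)$, the inequality \eqref{eq:super} gives
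\[
\ip{b'}\nu\ge\ip b\nu-\frac s\lambda>\sigma_D(\nu),\qquad
g(y-s\nu)+\sigma_D(s\nu)\le g(y)-\frac{\delta s}2 .
\]
So $G(y-s\nu)$ misses $D$. We can repeat the step from the endpoint, where $s=\lambda\delta/2$, using any limiting subgradient there. This produces an infinite polygonal path from $y$ such that $G(z)\cap D=\emptyset$ at every point $z$ after the initial one. If $z$ is reached after length $s$, then by the subadditivity of $\sigma_D$ and Proposition~\ref{prop:standard}(iii),
\[
\sigma_D(y-z)+\frac{\delta s}2\le g(y)-g(z)\le\sigma_{K_\delta}(y-z).
\]
Hence the path is unbounded. Moreover $s\ge\|y-z\|$, so $\sigma_D(-z)<\sigma_{K_\delta}(-z)$ at all of its points of sufficiently large norm. At such points
\begin{equation}\label{eq:far}
F(z)\cap D=\emptyset,
\end{equation}
because for $a\in F(z)\cap D$ the point $a-\delta z/\|z\|$ would lie in $D$ and maximise $\ip\cdot{-z}$ on $K_\delta$.

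By \eqref{eq:start} we obtain such a path $\alpha_i$ from $0$ with $D=D_i$, and a path $\beta_i$ from $p$ with $D=A_i$. By \eqref{eq:cover} and \eqref{eq:start}, the set $G(z)$ meets $A_i$ at every point $z$ of $\alpha_i\cup\alpha_{i+1}$, and it lies in $A_i$ if in addition $z\ne0$. On the other hand $G(p)\not\subseteq A_i$, and $G(z)$ misses $A_i$ at all later points of $\beta_i$. As $p\ne0$, the path $\beta_i$ is disjoint from $\alpha_i\cup\alpha_{i+1}$.

\emph{Step 4: winding numbers.} Choose $N>1$ so large that \eqref{eq:far} holds at all points of norm $N$ on each of the $2m$ paths. Follow $\alpha_i$ until it first meets $N\Sph$, at a point $z_i$. Then $F(z_i)\subseteq K\setminus D_i\subseteq K_i$. We have $z_i\ne-Ne_i$, since otherwise $K_i$ would contain the maximisers of $\ip\cdot{e_i}$ on $K$, and hence all of $K$. Continue from $z_i$ along the shorter arc of $N\Sph$ to $Ne_i$, and call the whole path $\gamma_i$. The other points of this arc have the form $z=sz_i+s'e_i$ with $s\ge0$ and $s'>0$. For $a\in F(z)$ and $a'\in F(z_i)$ we get $\ip a{e_i}\le\ip{a'}{e_i}$, so $F(z)\subseteq K_i$ along the arc.

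Let $\Gamma_i$ be the loop formed by $\gamma_i$, the arc from $Ne_i$ to $Ne_{i+1}$, and $\gamma_{i+1}$ reversed. By \eqref{eq:cycle} we have $F(z)\subseteq A_i$ on its three arcs, so $\beta_i$ misses them by \eqref{eq:far}. By Step~3 it also misses the rest of $\Gamma_i$. Since $\beta_i$ is unbounded and starts at $p$, the winding number of $\Gamma_i$ about $p$ is zero. But the sum of the loops $\Gamma_i$ is the circle $N\Sph$, which winds once about $p$. This contradiction completes the proof.
\end{proof}

\begin{example}
Let $K\subset\R^2$ be the union of four closed discs of radius $\rho$, centred at the origin and at the vertices of an equilateral triangle inscribed in $2\Sph$. If $\rho\ge1/2$, some line meets three of the discs, so the boundary of some triangle meets all four and Corollary~\ref{cor:sufficient} applies. If $\rho<1/2$, then $[K^+(e,t)]_K=K$ forces $K^+(e,t)$ to meet each outer disc, whence $t\le\rho-1<-\rho$. Then $K^-(e,t)$ lies in two outer discs, and a small neighbourhood of their convex hull is a fence that misses the central disc. So $K$ is the limiting subdifferential of a Lipschitz function precisely when $\rho\ge1/2$.
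\end{example}

The next example shows that Theorem~\ref{thm:plane} does not extend to $\R^3$.

\begin{example}\label{eg:space}
Let $K\subset\R^3$ consist of the four segments
\begin{gather*}
P=[(0,-1,0),(0,0,0)],\qquad T=[(-3,1,0),(3,1,0)],\\
T_\pm=[(1,1,\pm1),(5,1,\pm1)]
\end{gather*}
and the four points $v=(5,1,0)$, $q_0=(6,20,0)$, $q_\pm=(6,0,\pm20)$. Put
\[
u_0(x)=\begin{cases}\min\{-x_2,\ 3|x_1|+x_2\},&x_1\ge0,\\ \min\{0,\ -x_2,\ 3|x_1|+x_2\},&x_1\le0.\end{cases}
\]
This Lipschitz function has no subgradients on the $x_3$-axis, and near any other point it is given by one of the two formulae. Its subgradients therefore lie in $P\cup T$. Let $y=(-1,-3,0)$, $p=(3,0,0)$ and
\[
u(x)=\min\Bigl\{u_0(y+x),\ \min_{a\in K}\bigl(\ip ax+3\max\{0,1-a_1\}\bigr)\Bigr\}.
\]
Then $u(0)=u_0(y)=0$ and $u(p)=u_0(y+p)=3$. The supergradients of $u$ at $0$ include $0\in P$ and all $a\in K$ with $a_1\ge1$, so they meet every component of $K$. The supergradients at $p$ include all $a\in K$ with $a_1\le1$, so they meet all four segments. Thus \eqref{eq:twopoint} holds for the points of these segments and for $v\in\co(T_+\cup T_-)$. For $q_0$ and $q_\pm$ we use the concave function from the proof of Corollary~\ref{cor:sufficient} with the supporting plane $\{a_1=6\}$. By Theorem~\ref{thm:lip}, $K$ is the limiting subdifferential of a Lipschitz function.

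We now check that \eqref{eq:H} fails for $v$. Write $K^\pm=K^\pm(e,t)$ and assume that $[K^+]_K=K$. The half-spaces $\{a_1+4a_2\ge\frac12\}$, $\{a_2\le2\}$ and $\{\pm a_3\le2\}$ are fences that leave out exactly $P$, $q_0$ and $q_\pm$ respectively. So $K^+$ contains $q_0$, $q_+$, $q_-$ and a point of $P$. The tetrahedron with these vertices contains the open set
\[
\{a\mid a_1<6,\ a_2>0,\ a_2+|a_3|<\tfrac72a_1-1\}\supset T_+\cup T_-\cup\{v\},
\]
which $K^-$ must therefore miss.

If $q_-\notin K^-$, then $K^-$ lies in the polytope $\co(P\cup T\cup T_+\cup\{q_0,q_+\})$. On this polytope $a_3\ge0$, and on its face $a_3=0$ we have $5a_1-a_2\le14$. It thus misses $T_-$, $q_-$ and $v$, and a small neighbourhood of it is a fence that leaves out $v$. The case $q_+\notin K^-$ is symmetric. If both $q_\pm$ lie in $K^-$, then $\ip ae-t=s(6-a_1)+s'a_2$ with $s,s'\ge0$. So $K^-$ lies in the fence $\{a_2\le\frac12\}$ if $s'>0$, and in the fence $\{a_1\ge\frac{11}2\}$ if $s'=0$. Neither contains $v$.
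\end{example}

\section{Outer limits for functions with a given derivative}

We return to the inclusion \eqref{eq:ERS}. Let $h:\R^n\to\R$ be Lipschitz and positively homogeneous, and put
\[
E(p)=\Limsup_{\substack{x\to p\\ h(x)>0}}\partial h(x)\quad(p\in\Sph),\qquad
E=\bigcup_{p\in\Sph}E(p)=\partial^>h(0).
\]
When $h=\min_i\sigma_{C_i}$, the set $E$ is the left-hand side of \eqref{eq:ERS}. In this case every continuous $f$ with $f'(0;\cdot)=h$ belongs to the class studied in \cite{ERS}, because $f=\min_i(\sigma_{C_i}+f-h)$.

Directions with $h(p)=0$ allow additional subgradients. Call a set $D$ \emph{co-radiant} if $tD\subseteq D$ for all $t\ge1$, and define $[A]_K^\uparrow$ in the same way as $[A]_K$, using only co-radiant fences. We need a one-sided version of Lemma~\ref{lem:insert}. Let $g\ge0$ be Lipschitz on $\R^n$ with $g(q)=0$. A Lipschitz function $u\ge0$ is \emph{$(r,Q)$-admissible} if it equals $g$ outside $B(q,r)$, vanishes wherever $g$ does, and has all its subgradients on $\{u>0\}$ in $Q$.

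\begin{lemma}\label{lem:onesided}
Let $g$ and $q$ be as above, and let $U$ be a bounded open set with $0\notin\cl\co U$. Assume that the subgradients of $g$ on $\{g>0\}$ lie in a compact subset of $U$. Then for each $v\in[\partial^>g(q)]_U^\uparrow$ there is a compact $Q\subset U$ such that for every $r>0$ some $(r,Q)$-admissible $u$ has gradient $v$ at a point of $B(q,r)\cap\{u>0\}$.
\end{lemma}
\begin{proof}
We may assume that $\partial^>g(q)\ne\emptyset$. Let $R$ be the set of all $v\in U$ with the stated property. Choose $e\in\Sph$ and $\mu,L>0$ such that $\ip ae\ge\mu$ and $\|a\|\le L$ for all $a\in U$. Admissible functions with $Q\subset U$ are $L$-Lipschitz. Step~1 of the proof of Lemma~\ref{lem:insert}, with bumps supported in $\{u>0\}$ and small enough to preserve positivity, shows that $R$ is open and contains all limits at $q$ of gradients of $g$ taken in $\{g>0\}$. Hence $\partial^>g(q)\subseteq\co R$ by Proposition~\ref{prop:standard}(ii).

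Let $v=t\xi\in U$ with $t\ge1$ and $\xi\in\co R$. We show that $v\in R$, and that $v$ can be attained on a whole ball. Choose $a_1,\dots,a_m\in R$ and $\kappa>0$ with $\xi+2\kappa\Ball\subseteq\co\{a_1,\dots,a_m\}$. Let $Q_0\subset U$ be a compact set containing $v$, the subgradients of $g$ on $\{g>0\}$, and the compact sets associated with the $a_j$. Let $Q=Q_0+\eps\Ball\subset U$, where $0<\eps<L$.

Given $r$ and $\rho\in(0,r/4)$, take $(\rho,Q_0)$-admissible functions $u_j$ and points $x_j\in B(q,\rho)$ with $u_j(x_j)>0$ and $\nabla u_j(x_j)=a_j$. Take also $z\in B(q,\rho)$ with $g(z)>0$. For $x\in B(q,2r)$ put
\[
\psi(x)=\frac{\eps\|x-z\|^2}{6Lr},\qquad g_j(x)=u_j\bigl(x+x_j-z+\psi(x)e\bigr)-u_j(x_j),
\]
and let $\varphi=\min_jg_j$. Since $\|\nabla\psi\|\le\eps/L<1$, the inner map is a local diffeomorphism. At points where $g_j>0$, the subgradients of $g_j$ therefore have the form $a+\ip ae\nabla\psi(x)$ with $a\in Q_0$, and so they lie in $Q$. We have $|u_j-g|\le2L\rho$ and $u_j(x_j)\le L\rho$. At points where $g(x)>0$, Proposition~\ref{prop:monotone} then gives
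\[
g_j(x)\ge g(x+\psi(x)e)-5L\rho\ge g(x)+\mu\psi(x)-5L\rho .
\]
Fix $\rho$ so small that the right-hand side exceeds $g(x)$ when $\|x-q\|\ge r/2$. Then $u=\max\{0,\min\{g,\varphi\}\}$, extended by $g$, is $(r,Q)$-admissible.

We have $\varphi(x)=\min_j\ip{a_j}{x-z}+o(\|x-z\|)$ and $g(z)>0$. So on a small ball $B(z,s)\subset B(q,r)$,
\[
u=\max\{0,\varphi\},\qquad\varphi(x)\le\ip\xi{x-z}-\kappa\|x-z\| .
\]
Choose $\tau\in(0,s/2)$ with $\varphi(z+\tau e)>0$ and $\tau\ip ve<\kappa s/2$, and put $\ell(x)=\ip v{x-z-\tau e}$. If $s/2\le\|x-z\|<s$ and $\varphi(x)>0$, then $\ip\xi{x-z}>0$, and so
\[
\ell(x)>\ip\xi{x-z}-\kappa s/2\ge\varphi(x).
\]
Replacing $u$ by $\min\{u,\max\{0,\ell\}\}$ on $B(z,s)$ thus changes it only in $B(z,s/2)$ and keeps it admissible. Since $\ell=0<\varphi$ at $z+\tau e$, we have $0<\ell<\varphi$ on a nearby ball. On this ball the new function is positive and has gradient $v$.

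The set $H=\bigcup_{t\ge1}t\co R$ is open, convex and co-radiant, and we have shown that $U\cap H=R$. As in Step~3 of the proof of Lemma~\ref{lem:insert}, adding bumps shows that $R$ is closed in $U$. Hence $\cl H$ is a co-radiant fence for $U$ that contains $\partial^>g(q)$ and meets $U$ in $R$.
\end{proof}

\begin{theorem}\label{thm:outer}
Let $h$ be Lipschitz and positively homogeneous. A compact set $K\subset\R^n$ equals $\partial^>f(0)$ for some locally Lipschitz $f$ with $f'(0;\cdot)=h$ if and only if $E\subseteq K$ and at least one of the following holds:
\begin{itemize}
\item[(a)] $0\in\co K$ and $h$ vanishes at some point of $\Sph$;
\item[(b)] $\displaystyle K=\bigcup_{p\in\Sph,\ h(p)>0}[E(p)]_K\ \cup\bigcup_{p\in\Sph,\ h(p)=0}[E(p)]_K^\uparrow$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $K=\partial^>f(0)$. For any $t_k\downarrow0$ the functions $f_k(x)=f(t_kx)/t_k$ converge to $h$ uniformly on bounded sets, and there are $\eps_k\to0$ such that, for large $k$,
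\begin{equation}\label{eq:near}
\partial_Lf_k(x)\subseteq K+\eps_k\Ball\quad\text{whenever }\|x\|\le3,\ f_k(x)>0 .
\end{equation}
Proposition~\ref{prop:stable} now gives $E\subseteq K$, which is the inclusion \eqref{eq:ERS} for a general $h$. Assume that (a) fails, and let $v\in K$. We can choose $t_k$ so that $v$ is a limit of $v_k\in\partial f_k(p_k)$, where $\Sph\ni p_k\to p$ and $f_k(p_k)>0$. Then $h(p)\ge0$. If $h(p)>0$, then $E(p)=\partial_Lh(p)$, and $v\in[E(p)]_K$ by Lemma~\ref{lem:limit}.

Let $h(p)=0$. Then $0\notin\co K$, so $\ip\cdot e>\mu$ on $K$ for some $e\in\Sph$ and $\mu>0$. For large $k$, \eqref{eq:near} and Proposition~\ref{prop:monotone} give
\begin{equation}\label{eq:up}
f_k(x+se)\ge f_k(x)+\mu s\quad\text{whenever }\|x\|\le2,\ f_k(x)>0,\ 0\le s\le1 .
\end{equation}
In particular $h(p+se)\ge\mu s$, so $E(p)\ne\emptyset$. Let $D\supseteq E(p)$ be a co-radiant fence, and note that $\sigma_D\le0$ wherever it is finite. As $E(p)\subseteq\inte D$, there are $\delta>0$ and $r\in(0,1/4)$ such that $\partial_Lh(x)+\delta\Ball\subseteq D$ for all $x\in B(p,4r)$ with $h(x)>0$. By Proposition~\ref{prop:monotone},
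\[
h(x+d)+\sigma_D(-d)\ge h(x)+\delta\|d\|\quad\text{if }x\in B(p,3r),\ h(x)>0,\ \|d\|\le r .
\]
Let $\eta_k=\sup_{3\Ball}|f_k-h|$. If $x\in B(p,2r)$ and $f_k(x)>0$, then for large $k$ the last inequality applies at $x+(\eta_k/\mu)e$, where $h$ is positive by \eqref{eq:up}. Hence there are $\theta_k\to0$ such that
\begin{equation}\label{eq:approx}
f_k(x+d)+\sigma_D(-d)\ge f_k(x)+\delta\|d\|-\theta_k
\end{equation}
for all such $x$ and all $\|d\|\le r$.

Let $k$ be so large that $\theta_k<r\min\{\delta,\mu\}$, $p_k\in B(p,r)$, and $K+\eps_k\Ball$ misses $\bd D$. The function
\[
m(x)=\min_{\|d\|\le r}\bigl(f_k(x+d)+\sigma_D(-d)\bigr)
\]
is Lipschitz on $B(p,2r)$, and $m\le f_k$. Suppose that $m(x)>0$ at a point of this ball. A minimiser $d$ then satisfies $\|d\|<r$ by \eqref{eq:approx}, and $f_k(x+d)\ge m(x)>0$. By \eqref{eq:near} and Proposition~\ref{prop:touch}(i) we get $d=0$, that is, $m(x)=f_k(x)$.

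Now let $x\in B(p,r)$ with $f_k(x)>0$. On the segment $[x,x+re]$ the function $f_k$ is positive by \eqref{eq:up}, so $m/f_k$ is continuous there, with values in $(-\infty,0]\cup\{1\}$. By \eqref{eq:up} and \eqref{eq:approx} we have $m(x+re)\ge\mu r-\theta_k>0$. Hence $m(x)=f_k(x)$. In particular $f_k(x)\le f_k(p_k)+\sigma_D(x-p_k)$ for all $x$ near $p_k$. So $v_k\in D$ by Proposition~\ref{prop:touch}(ii), and $v\in D$. This proves (b).

\emph{Sufficiency.} If $K$ is empty, take $f=h$. Otherwise let $v\in K$ and $U=K+B(0,\eps)$, where $\eps\in(0,1)$ is so small that $0\notin\cl\co U$ if $0\notin\co K$. The subgradients of $h$ on $\{h>0\}$ lie in $E\subseteq K$. We find a $p\in\Sph$ such that, for every $q=tp$ with $t>0$ and every small $r$, there is a function $u$ with the following properties:
\begin{itemize}
\item $u=h$ outside $B(q,r)$, and $u$ is Lipschitz with a constant depending only on $h$ and $K$;
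\item the subgradients of $u$ on $\{u>0\}$ lie in $U$;
\item $u$ has gradient $v$ at a point of $B(q,r)\cap\{u>0\}$.
\end{itemize}

Suppose first that (a) holds, and take $p\in\Sph$ with $h(p)=0$. Let $L$ be a Lipschitz constant of $h$, and let $\chi\ge0$ be a $C^1$ function supported in $B(q,r)$ with $\chi(q)>0$ and $\|\nabla\chi\|<\eps$. The function
\[
u_0=\max\bigl\{h-\chi,\ -2L\dist(\cdot,B(q,r/2))\bigr\}
\]
equals $h$ outside $B(q,r)$, vanishes near $q$, and equals $h-\chi$ wherever it is positive. Choose $a_1,\dots,a_m\in U$ with $0\in\inte\co\{a_1,\dots,a_m\}$, and put
\[
u(x)=u_0(x)+\max\Bigl\{0,\ \min\bigl\{\tau+\ip v{x-q},\ 2\tau+\min_j\ip{a_j}{x-q}\bigr\}\Bigr\}.
\]
For small $\tau>0$ the added term is supported in the interior of $B(q,r)\cap\{u_0=0\}$, and $u$ is as required.

Suppose now that (a) fails, so that (b) holds. If $v\in[E(p)]_K$ with $h(p)>0$, we apply Lemma~\ref{lem:insert} to $g=h$ and $w=\ip v\cdot$; the modification is positive on $B(q,r)$ when $r$ is small. If $v\in[E(p)]_K^\uparrow$ with $h(p)=0$, then $0\notin\co K$. We apply Lemma~\ref{lem:onesided} to $g=\max\{h,0\}$, for which $\partial^>g(q)=E(p)$, and add $\min\{h,0\}$ to the resulting admissible function.

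Finally, carry this out for a sequence $v_k\in K$ whose set of cluster points is $K$, with $\eps_k\downarrow0$ and $q_k=2^{-k}p_k$. Lemma~\ref{lem:glue} yields a Lipschitz function $f$ with $f'(0;\cdot)=h$ and $\partial^>f(0)=K$.
\end{proof}

For a sublinear derivative the directions disappear from the answer. In this case $E$ is the closure of the end set $\{a\in C\mid ta\notin C\ \ \forall\,t>1\}$ of $C=\partial f(0)$, see \cite[Theorem~2.1]{LMY}.

\begin{corollary}\label{cor:sublinear}
Let $C\ne\{0\}$ be a nonempty compact convex set and $h=\sigma_C$. The outer limiting subdifferentials of locally Lipschitz functions with derivative $h$ are exactly the compact sets $K\supseteq E$ such that
\begin{itemize}
\item[(i)] $K=[E]_K$, in the case $0\in\inte C$;
\item[(ii)] $0\in\co K$ or $K=[E]_K^\uparrow$, in the case $0\notin\inte C$.
\end{itemize}
\end{corollary}
\begin{proof}
In the first case $h>0$ on $\Sph$. In the second, $h$ takes both positive and nonpositive values on the connected set $\Sph$, so there is a $p$ with $h(p)=0$ and $E(p)\ne\emptyset$. The set $\{h>0\}$ is the complement of a closed convex cone. If this cone is a hyperplane, then $0\in\co E$ and condition (a) of Theorem~\ref{thm:outer} holds. Otherwise $\{h>0\}$ is connected, and so is $E$, since $\partial h$ is upper semicontinuous with nonempty convex values. A fence that contains a nonempty $E(p)$ then contains $E$. It remains to apply Theorem~\ref{thm:outer} and to note that $[E]_K\subseteq[E]_K^\uparrow$.
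\end{proof}

\begin{example}
Let $a=(1,1)$ and $C=[a/2,a]$, so that $E=\{a\}$. Example~3 of \cite{ERS}, which goes back to \cite{CHLP,LMY}, gives a maximum of two smooth functions with derivative $\sigma_C$ whose outer limiting subdifferential is the whole segment $C$. By Corollary~\ref{cor:sublinear}, a two-point set $\{a,v\}$ occurs for this derivative if and only if $v=ta$ with $t\le0$ or $t>1$. In particular, the gradient $a/2$ that is missed by \eqref{eq:ERS} can never be the only subgradient missed.
\end{example}

\end{document}
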